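# Identification with more instruments than observations: the minimax threshold and a rank-weighted Anderson–Rubin test

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $K<n$ instruments and an unrestricted first stage, consistent estimation of the structural coefficient requires the concentration parameter $\mu^2$ to dominate $\sqrt K$. We find the corresponding condition when $K$ may exceed $n$ and the instruments are Gaussian with unknown covariance. If the covariance eigenvalues are bounded above by $\bar\lambda_1\ge\dots\ge\bar\lambda_K$ and below by $\ell$, then $\sqrt K$ must be replaced by
$$R=\sqrt K+\ell^{-1}\Big(\sum_{k>n}\bar\lambda_k^2\Big)^{1/2},$$
and the minimax estimation rate is $1/\mu+R/\mu^2$. Our upper and lower bounds hold for every spectrum. Apart from constants, they differ only in starting the sum at $(1-\omega)n$ and $(1+\omega)n$, for any fixed $\omega>0$. The upper bound is attained without tuning, under heteroskedasticity, by replacing the eigenvalues of the instrument Gram matrix with semicircle scores of their ranks. When the far tail of the spectrum dominates, the associated score test attains the exact local minimax power. Identity weighting and ridge regularization, with any penalty chosen from the instruments, can both miss the threshold by a polynomial factor.

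## 1 Introduction

A basic question in instrumental variable (IV) regression is how strong the instruments must be for the structural coefficient to be learned. For $K<n$ the answer is known. Jackknife estimators are consistent when $\mu^2/\sqrt K\to\infty$ (Chao and Swanson, 2005), and Mikusheva and Sun (2022) showed that this condition is necessary if the first stage is unrestricted. Jackknife versions of the Anderson–Rubin (AR) test remain valid at any strength (Crudu et al., 2021; Mikusheva and Sun, 2022).

When $K\ge n$, the projection onto the instruments is the identity and another weight matrix is needed. Carrasco and Tchuente (2016), Dovì et al. (2024) and Lim et al. (2024) use ridge regularization. Ding et al. (2025) argue that ridge regularization is dispensable and propose the unweighted Gram matrix. Huo et al. (2026) develop related tests for clustered data. These papers establish validity, and several derive the power of their own statistics. They leave open how much identification is necessary when $K\ge n$, and hence whether either weighting extracts the available information.

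The closest lower bounds concern signal detection in regression. For isotropic designs the boundary $\sqrt K$ appears in Verzelen and Villers (2010) and Ingster et al. (2010). Kong and Valiant (2018) show that, with an unrestricted unknown covariance, detection needs a sample size of order $K$. For mean testing, Li et al. (2020) optimize ridge weights when $K\asymp n$, and the preprint arXiv:2612.45183 derives maximin power when a factor subspace is unknown. To our knowledge, none of this work gives a threshold for a general spectrum or a bound for an IV coefficient.

The contributions are as follows.

- We determine the identification threshold and the minimax rate for the IV coefficient, with no restriction on $K/n$ or on the condition number. The $\sqrt K$ rule can fail by an arbitrarily large factor once $K$ exceeds $n$.
- We give a tuning-free, heteroskedasticity-robust AR test and an estimator that attain these bounds.
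- For $K\gg n$ and spectra dominated by their far tail, we obtain the exact efficiency bound over all tests, and a score test that attains it.
- We show that no ridge penalty, including the infinite one that gives identity weighting, attains the threshold in general.

Section 2 defines the procedures and Section 3 states the results. Section 4 gives examples and Section 5 concludes. All proofs are in the Supplementary Material.

**Notation.** We write $|a|$ for the Euclidean norm, and $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms. The matrix $\dot A$ is $A$ with its diagonal set to zero. The standard normal distribution function is $\Phi$, with upper $\alpha$-quantile $z_\alpha$. Positive constants $c,C$ may change from line to line.

## 2 Inference procedures

Consider the model
$$Y=X\beta+\varepsilon,\qquad X=Z\Pi+v, \tag{2.1}$$
where $Y,X\in\mathbb R^n$ and $Z\in\mathbb R^{n\times K}$ has rows $Z_i^\top$. We test $H_0:\beta=\beta_0$ and put $e=Y-X\beta_0$. For a symmetric weight matrix $P$, the jackknife AR statistic is
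$$\mathrm{AR}(P)=\frac{e^\top\dot Pe}{\{2\sum_{i\ne j}P_{ij}^2e_i^2e_j^2\}^{1/2}}. \tag{2.2}$$
Let $G=ZZ^\top$. The JAR statistic of Ding et al. (2025) takes $P=G$. The ridge statistic $\mathrm{RJAR}_\gamma$ takes $P=G(G+\gamma I)^{-1}$, and JAR is its limit as $\gamma\to\infty$.

Our weights keep the eigenvectors of $G$ and use only the order of its eigenvalues. Let $r_n=\operatorname{rank}(Z)$, and let $u_1,\dots,u_{r_n}$ be the eigenvectors for the positive eigenvalues in decreasing order. Ties are broken by any rule that depends only on $Z$. Let $F$ be the semicircle distribution function, with density $(2\pi)^{-1}\sqrt{4-x^2}$ on $[-2,2]$. Put $f(x)=F^{-1}(1-x)$ and $f_j=f\{(j-1/2)/n\}$, and define
$$P=\sum_{j=1}^{r_n}(2+f_j)\,u_ju_j^\top. \tag{2.3}$$
From now on $P$ denotes this matrix. It is a weighted sum of the principal component projections used by Carrasco (2012), in the spirit of the first-stage averaging of Kuersteiner and Okui (2010). For $K=o(n)$ its nonzero eigenvalues tend to 4, so it reduces to the usual projection up to scale.

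The semicircle jackknife AR test rejects when $\mathrm{SJAR}=\mathrm{AR}(P)>z_\alpha$. The associated jackknife estimator and score statistic are
$$\hat\beta=\frac{X^\top\dot PY}{X^\top\dot PX},\qquad 
\mathrm{SLM}=\frac{\sqrt n\,e^\top\dot P\tilde X}{|e|\,|\dot P\tilde X|},\qquad \tilde X=X-\frac{e^\top X}{e^\top e}\,e .$$
The score statistic follows the construction of Kleibergen (2002). All three need only one eigendecomposition.

## 3 Theoretical results

Section 3.1 gives the assumptions. Section 3.2 treats size, power and estimation error, and Section 3.3 gives the matching lower bound. Section 3.4 concerns exact efficiency, and Section 3.5 concerns ridge and identity weighting.

### 3.1 Assumptions

Fix a constant $M\ge300$.

**Assumption 3.1.** Given $Z$, the pairs $(\varepsilon_i,v_i)$ are independent with mean zero and fourth moments at most $M$, and $E(\varepsilon_i^2\mid Z)\ge1/M$.

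**Assumption 3.2.** The $Z_i$ are independent $N(0,\Sigma)$ with $\Sigma$ positive definite, and $\Pi^\top\Sigma\Pi\le M$.

Assumption 3.1 allows heteroskedasticity. Assumption 3.2 is not needed for size control.

Let $\Sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_K$ and orthonormal eigenvectors $o_k$. Put
$$\zeta_k=\lambda_k^{1/2}o_k^\top\Pi,\qquad \mu^2=n\Pi^\top\Sigma\Pi=n\sum_k\zeta_k^2 .$$
For the minimax statements, fix $\bar\lambda_1\ge\dots\ge\bar\lambda_K\ge\ell>0$ and $0<\mu_0^2\le n$. These quantities and $K$ may depend on $n$. Let $\mathcal P$ be the class of models satisfying Assumptions 3.1–3.2 with
$$\ell\le\lambda_k\le\bar\lambda_k\quad(k\le K),\qquad \mu^2\ge\mu_0^2 .$$
The eigenvectors of $\Sigma$ and the direction of $\Pi$ are unrestricted. Define
$$\tau(x)=\sum_{k>x}\bar\lambda_k^2,\qquad R(x)=\sqrt K+\sqrt{\tau(x)}/\ell .$$

### 3.2 Theoretical results for the rank-weighted procedures

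**Theorem 3.1.** *Suppose that Assumption 3.1 and $H_0$ hold and that $\|\dot P\|_F\to\infty$ in probability. Then $\mathrm{SJAR}\xrightarrow{d}N(0,1)$.*

*If in addition the errors are i.i.d. $N(0,\Omega_n)$ and independent of $Z$, with $\Omega_n\to\Omega\succ0$, and $|Z\Pi|^2=O_P(n)$, then $\mathrm{SLM}\xrightarrow{d}N(0,1)$.*

*Under Assumption 3.2, the condition on $\dot P$ holds whenever $\min(n,K)\to\infty$.*

The next result applies to each pair $(\Sigma,\Pi)$. For $\omega\in(0,1/2]$ define
$$\kappa^2=\frac1n\sum_{k>(1-\omega)n}\lambda_k^2,\qquad \nu=n\sum_k\zeta_k^2\min(1,\lambda_k/\kappa),$$
with $\nu=\mu^2$ if $\kappa=0$. Thus $\nu$ is a concentration parameter in which directions of variance below $\kappa$ are discounted.

**Theorem 3.2.** *Suppose Assumptions 3.1–3.2 hold. For $\omega\in(0,1/2]$ and $\eta\in(0,1)$ there is $C=C(\omega,\eta,\alpha,M)$ such that the following hold for all $n\ge C$.*

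*(i) If $\min\{1,(\beta-\beta_0)^2\}\,\nu\ge C\sqrt{r_n}$, then SJAR rejects with probability at least $1-\eta$.*

*(ii) If $\nu\ge C\sqrt{r_n}$, then $|\hat\beta-\beta|\le C(\mu+\sqrt{r_n})/\nu$ with probability at least $1-\eta$.*

*In particular, if $\mu_0^2\ge CR\{(1-\omega)n\}$, then every model in $\mathcal P$ satisfies*
$$\Pr\Big[|\hat\beta-\beta|\le C\Big(\frac1{\mu_0}+\frac{R\{(1-\omega)n\}}{\mu_0^2}\Big)\Big]\ge1-\eta .$$

The constant does not depend on $K$ or $\Sigma$. The procedures do not use $\omega$, so the theorem holds for all $\omega$ simultaneously.

### 3.3 Theoretical results for arbitrary procedures

**Theorem 3.3.** *For $\omega\in(0,1/2]$ and $\eta\in(0,1)$ there is $c=c(\omega,\eta)>0$ with the following property. Let $n\ge8/\omega$ and*
$$0<\delta\le\min\Big[1,\ c\Big(\frac1{\mu_0}+\frac{R\{(1+\omega)n\}}{\mu_0^2}\Big)\Big].$$
*There are two mixtures of models in $\mathcal P$, one with $\beta=\beta_0$ and one with $\beta=\beta_0+\delta$, under which the laws of $(Y,X,Z)$ are within $\eta$ in total variation. All these models have homoskedastic Gaussian errors.*

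The bound covers every procedure based on $(Y,X,Z)$. It also covers the range $\mu_0^2\gg R$, where the relevance of the instruments is easy to detect.

**Corollary 3.1.** *Let $n,K\to\infty$, and suppose $R\{(1-\omega)n\}=O(R\{(1+\omega)n\})$ for some $\omega\in(0,1/2]$. Then $\beta$ can be estimated consistently, uniformly over $\mathcal P$, if and only if*
$$\frac{\mu_0^2}{\sqrt K+\ell^{-1}\big(\sum_{k>n}\bar\lambda_k^2\big)^{1/2}}\to\infty .$$
*The same condition is necessary and sufficient for a test of asymptotic level $\alpha$ to be uniformly consistent against each fixed $\beta\ne\beta_0$. When it holds, the minimax rate in probability is $1/\mu_0+R(n)/\mu_0^2$. The rate and the threshold are attained by $\hat\beta$ and SJAR.*

The corollary follows directly from Theorems 3.1–3.3. For spectra that violate its regularity condition, the theorems still determine the required sample size. With $\lceil(1+\omega)n/(1-\omega)\rceil$ observations, our procedures attain, up to a constant, the lower bound for $n$ observations.

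### 3.4 Theoretical results on exact efficiency

**Assumption 3.3.** For every $\omega\in(0,1)$, $\tau(\omega n)/\tau(n)\to1$. Moreover $\mu_0^2/n\to0$ and $B_n:=\mu_0^2\ell/\sqrt{\tau(n)}\to\infty$.

The first condition forces $K/n\to\infty$. It allows $o(n)$ eigenvalues of arbitrary size.

Fix a $2\times2$ matrix $\Omega\succ0$. Call a sequence of models *regular* if it satisfies Assumption 3.2 with $\ell\le\lambda_k\le\bar\lambda_k$ and $\mu^2/\mu_0^2\to1$, and its errors are i.i.d. $N(0,\Omega_n)$, independent of $Z$, with $\Omega_n\to\Omega$.

**Theorem 3.4.** *Suppose Assumption 3.3 holds. Let $b>0$ and $p^*=\Phi(b/\sqrt{\det\Omega}-z_\alpha)$.*

*(i) Along every regular sequence with $B_n(\beta-\beta_0)\to b$, we have $\liminf\Pr(\mathrm{SLM}>z_\alpha)\ge p^*$.*

*(ii) Take any tests with asymptotic level $\alpha$ along all regular null sequences. There is a regular sequence with $B_n(\beta-\beta_0)\to b$ along which their power has limit superior at most $p^*$.*

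The efficient variance is therefore $\det(\Omega)\,\tau(n)/(\mu_0^4\ell^2)$. In Ding et al. (2025), the power of identity weighting is governed by $n\Pi^\top\Sigma^2\Pi/\sqrt{\operatorname{tr}\Sigma^2}$. For $\Pi$ in the eigenspace of $\ell$, this is $B_n$ with $\operatorname{tr}\Sigma^2$ in place of $\tau(n)$. Rank weighting removes the contribution of the leading eigenvalues at no first-order cost.

Semicircle scores play the role that normal scores play in the theorem of Chernoff and Savage (1958). The last step of our argument adapts the proof of Gastwirth and Wolff (1968).

### 3.5 Theoretical results for ridge and identity weighting

**Theorem 3.5.** *There is an absolute constant $c_1>0$ with the following property. Suppose that:*

- *Assumption 3.2 holds with $n\lambda_1\le c_1\operatorname{tr}\Sigma$ and $\operatorname{tr}\Sigma^4=o\{(\operatorname{tr}\Sigma^2)^2\}$;*
- *the errors are i.i.d. $N(0,\Omega)$, with $\Omega\succ0$, and independent of $Z$;*
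- *$\Pi$ is an eigenvector of $\Sigma$ with eigenvalue $\lambda$, and*
$$\mu^2\log n/n\to0,\qquad \mu^2\lambda/\sqrt{\operatorname{tr}\Sigma^2}\to0 .$$

*Then $\Pr(\mathrm{RJAR}_\gamma>z_\alpha)\to\alpha$ for every fixed $\beta$ and every choice $\gamma=\gamma_n(Z)\in(0,\infty]$.*

In this range a ridge penalty cannot improve the order of the JAR threshold, which supports the argument of Ding et al. (2025). Both tests can nevertheless be far from optimal. A penalty has a substantial effect only on eigenvalues above roughly $\operatorname{tr}\Sigma/n$, whereas the threshold requires damping all those above $\kappa$. The same two scales appear in the theory of benign overfitting (Bartlett et al., 2020).

## 4 Examples

**Example 1 (known condition number).** Let $\ell=1$ and $\bar\lambda_k=\chi$ for all $k$. The threshold is $\sqrt K$ if $\limsup K/n<1$, and $\chi\sqrt K$ if $\liminf K/n>1$. Ill-conditioning has no effect below $K=n$ and multiplies the threshold above it.

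**Example 2 (polynomial decay).** Let $\bar\lambda_k=k^{-a}$, $\ell=K^{-a}$ and $K\ge2n$. The threshold is

- $\sqrt K$ for $0\le a<1/2$;
- $\sqrt{K\log(K/n)}$ for $a=1/2$;
- $\sqrt n\,(K/n)^a$ for $a>1/2$.

In the last case, even $\mu_0^2=n$ permits uniform consistency only if $K=o(n^{1+1/(2a)})$.

**Example 3 (many moderate factors).** Let $K/n\to\infty$. Let the first $\lfloor n/4\rfloor$ eigenvalues equal $c_1K/n$ and the others equal 1, and take $\Pi$ in the second eigenspace. SJAR is consistent once $\mu^2\gg\sqrt K$. Since $\operatorname{tr}\Sigma^2\asymp K^2/n$, JAR and every RJAR have trivial power when $\mu^2\ll\min(K/\sqrt n,\,n/\log n)$. For $K=n^{3/2}$ and $\mu^2=n^{0.9}$, the power of SJAR tends to one and theirs tends to $\alpha$.

## 5 Conclusions and discussions

When instruments outnumber observations, the identification threshold depends on the eigenvalues of their covariance beyond the $n$-th. Rank weighting attains this threshold without knowledge of the spectrum. Ridge and identity weighting do not attain it in general.

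The results have limits. The power bounds assume Gaussian instruments, and exact efficiency also assumes homoskedastic Gaussian errors. Validity uses $E(\varepsilon\mid Z)=0$, which is stronger than the unconditional restriction in Ding et al. (2025). At a given sample size, the two bounds need not match if the spectrum drops sharply near index $n$, as can happen when $K/n\to1$. Finally, the analysis is minimax over all first stages. Under sparsity, maximum-type tests such as that of Belloni et al. (2012) can do better.

# Supplementary Material

## A Preliminaries

Write $m=Z\Pi$. Under Assumption 3.2, the vectors $w_k=\lambda_k^{-1/2}Zo_k$ are independent $N(0,I_n)$, and
$$G=\sum_k\lambda_kw_kw_k^\top,\qquad m=\sum_k\zeta_kw_k .$$

The semicircle density is less than one, and every subinterval of $[-2,2]$ of length $x$ has mass at least $cx^{3/2}$. Hence, for $j<i$,
$$(i-j)/n\le f_j-f_i\le C\{(i-j)/n\}^{2/3}. \tag{A.1}$$
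Also $\sum_jf_j=0$, $n^{-1}\sum_jf_j^2\to1$ and $\|\dot P\|\le4$.

Put $P^\circ=P-n^{-1}\operatorname{tr}(P)I$. Under Assumption 3.2 its eigenvalues are nonrandom, and $cr_n\le\|P^\circ\|_F^2\le16r_n$ for large $n$. For the lower bound, use the zero eigenvalues of $P$ if $r_n\le n/2$, and (A.1) otherwise. The law of $P$ is invariant under orthogonal conjugation, so the moments of a uniform unit vector give
$$E(P^\circ_{ii})^2=\frac{2\|P^\circ\|_F^2}{n(n+2)},\qquad E\{(P^2)_{ii}\}^2\le C(r_n/n)^2 . \tag{A.2}$$
In particular, $\|\dot P\|_F^2=\{1+o_P(1)\}\|P^\circ\|_F^2$.

**Lemma A.1.** *Let $T=\sum_ls_l(w_lw_l^\top-I)$, where $0\le s_l\le s_*$, and put $S=\sum_ls_l^2$. Then*
$$\Pr(\|T\|>8\sqrt{nS}+16ns_*)\le2e^{-n},\qquad E\|T\|_F^2=n(n+1)S,\qquad \operatorname{Var}\|T\|_F^2\le Cn^3S^2 .$$

*Proof.* For a unit vector $x$, Lemma 1 of Laurent and Massart (2000) gives $\Pr(|x^\top Tx|>2\sqrt{Sy}+2s_*y)\le2e^{-y}$. Take $y=4n$ and a $1/4$-net of the sphere with at most $9^n$ points. This proves the first claim.

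For the moments, expand $\|T\|_F^2$. The terms $\|w_lw_l^\top-I\|_F^2$ are independent, with mean $n(n+1)$ and variance $O(n^3)$. The cross terms are centered and have second moment $2n(n+1)$. They are uncorrelated with one another and with the diagonal terms. ∎

## B Rank-one perturbations of the scores

For a symmetric matrix $A$ with eigenvalues $a_1>\dots>a_n$, let $\mathcal F(A)$ have the same eigenvectors and eigenvalues $f_1,\dots,f_n$. Work in the eigenbasis of $A$, let $w$ have nonzero coordinates, and put
$$D(t)=w^\top\{\mathcal F(A+tww^\top)-\mathcal F(A)\}w .$$

**Lemma B.1.** *The function $D$ is nondecreasing on $[0,\infty)$. Moreover:*

*(i) If $w\sim N(0,I)$, $t>0$ and $y=\mathcal F(A+tww^\top)w$, then $E(yy^\top)\preceq CI$ for an absolute constant $C$.*

*(ii) If $w\sim N(0,I)$, $1\le q<n/5$ and $\Delta=a_{n-5q}-a_n$, then with probability at least $1-16/q$,*
$$D(t)\ge\min\{q^2/(4n),\ tq^3/(8n\Delta)\}.$$

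*(iii) Consider deterministic sequences with $\max_h|\sum_{i\le h}w_i^2-h|=o(n)$ and $A=c_nI+T+H$. Suppose that $T$ and $H$ are symmetric, $\operatorname{rank}H=o(n)$ and $\|T\|_F^2\le\{1+o(1)\}n^3\kappa_n^2$. If $0<t_n=o(\kappa_n)$, then $D(t_n)\ge\{1-o(1)\}nt_n/\kappa_n$.*

*Proof.* Let $A+tww^\top$ have eigenvalues $d_j$ and eigenvectors $p_j$. For $t>0$ the eigenvalues interlace strictly: $d_1>a_1>d_2>\dots>d_n>a_n$. Put $z_j=p_j^\top w$ and $M_h(t)=\sum_{j\le h}z_j^2$. First-order perturbation theory gives
$$M_h'(t)=2\sum_{j\le h<i}\frac{z_i^2z_j^2}{d_j-d_i}\ge0 .$$
Summation by parts yields
$$D(t)=\sum_{h<n}(f_h-f_{h+1})\{M_h(t)-M_h(0)\},\qquad D'(t)=\sum_{i\ne j}z_i^2z_j^2\,\frac{f_j-f_i}{d_j-d_i}. \tag{B.1}$$
Thus $D$ is nondecreasing.

(i) Changing the sign of $w_i$ changes the sign of $y_i$ and leaves the other coordinates of $y$ unchanged. So $E(yy^\top)$ is diagonal, and it suffices to bound $Ey_i^2$. We have
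$$y_i-f_iw_i=\sum_j(f_j-f_i)p_{ji}z_j,\qquad p_{ji}=\frac{tw_iz_j}{d_j-a_i}.$$
By (A.1) and Cauchy–Schwarz, the terms with $|j-i|<8$ total at most $Cn^{-2/3}|w|$.

Group the other indices into sets $J=\{j:L\le j-i<2L\}$ and $J=\{j:L\le i-j<2L\}$, for $L=8,16,\dots$. For a nonempty $J$, let $I$ consist of the $L-1$ indices strictly between $i$ and $J$. By interlacing, the differences $d_j-a_{i'}$ with $i'\in I$ and $j\in J$ all have the same sign, and $|d_j-a_{i'}|<|d_j-a_i|$. Therefore
$$|w_I|^2\sum_{j\in J}\frac{tz_j^2}{|d_j-a_i|}\le\Big|\sum_{i'\in I}w_{i'}\sum_{j\in J}z_jp_{ji'}\Big|\le|w_I|\,|w| .$$
So $J$ contributes at most $C(L/n)^{2/3}|w_i|\,|w|/|w_I|$. Since
$$E\frac{w_i^2|w|^2}{|w_I|^2}\le1+\frac{n+2}{L-3},$$
this contribution has $L^2$ norm at most $C(L/n)^{1/6}$. The sum over dyadic $L<n$ is bounded.

(ii) Split the last $5q$ indices into consecutive blocks $I_1,\dots,I_5$ of length $q$. By Chebyshev's inequality, $|w_{I_2}|^2$ and $|w_{I_5}|^2$ are both at least $q/2$ with probability at least $1-16/q$. Work on this event, and suppose $D(t)<q^2/(4n)$.

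By (A.1) and (B.1), each of $I_1$ and $I_4$ contains an index $h$ with $M_h(t)-M_h(0)<q/4$. Since every $M_h$ is nondecreasing and $M_n$ is constant, it follows that throughout $[0,t]$,
$$\sum_{j\in I_1\cup I_2}z_j^2\ge q/4,\qquad\sum_{i\in I_4\cup I_5}z_i^2\ge q/4 .$$
For these pairs $f_j-f_i\ge q/n$ and $d_j-d_i\le\Delta$. Hence $D'\ge q^3/(8n\Delta)$ on $[0,t]$.

(iii) Suppose that $D(t_n)\le(1-\eta)nt_n/\kappa_n$ along a subsequence, for some $\eta>0$. Then $D(t_n)=o(n)$, and there is $s_n\in(0,t_n)$ with $D'(s_n)\le(1-\eta)n/\kappa_n$. Evaluate $d_j$ and $z_j$ at $s_n$.

By (A.1) and (B.1), $\sum_h\{M_h(s_n)-M_h(0)\}=o(n^2)$. So the probability measure with mass $z_j^2/|w|^2$ at $(j-1/2)/n$ converges weakly to the uniform law on $(0,1)$.

The matrix $A+s_nww^\top-c_nI$ differs from $T$ by a matrix of rank $o(n)$. By Weyl's inequalities and Helly's theorem, along a further subsequence the functions $x\mapsto(d_{\lceil nx\rceil}-c_n)/(n\kappa_n)$ converge at continuity points to a nonincreasing function $g$. Fatou's lemma gives $\int g^2\le1$. Skorokhod's representation, Fatou's lemma and Jensen's inequality now give
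$$\liminf\frac{\kappa_nD'(s_n)}n\ge\iint\frac{f(x)-f(y)}{g(x)-g(y)}\,dx\,dy\ge\Big\{\iint\frac{g(x)-g(y)}{f(x)-f(y)}\,dx\,dy\Big\}^{-1},$$
where the first integrand is $+\infty$ when $g(x)=g(y)$.

The last double integral equals $\int fg$. For $g=1_{(0,x_0)}$ this follows from the identity $\mathrm{p.v.}\int(x-y)^{-1}dF(y)=x/2$ on $(-2,2)$, and the general case follows by superposition. Since $\int fg\le(\int f^2\int g^2)^{1/2}\le1$, we have a contradiction. ∎

**Proposition B.1.** *Under Assumption 3.2, there are $c,C>0$, depending only on $\omega$, such that for $n\ge C$,*
$$E(c\nu-m^\top\dot Pm)_+\le C\mu^2/\sqrt n .$$

*Proof.* We have $m^\top\dot Pm=m^\top P^\circ m-\sum_iP^\circ_{ii}m_i^2$. By (A.2) and Cauchy–Schwarz, the last sum has $L^1$ norm at most $C\mu^2/\sqrt n$.

Suppose first that $K>n$, so that $P^\circ=\mathcal F(G)$. Put $G_{-k}=G-\lambda_kw_kw_k^\top$, which has simple spectrum almost surely. Let $D_k$ be $D(\lambda_k)$ for $A=G_{-k}$ and $w=w_k$. Then
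$$m^\top\mathcal F(G)m=\sum_k\zeta_k^2D_k+\sum_k\zeta_k^2w_k^\top\mathcal F(G_{-k})w_k+\sum_{k\ne l}\zeta_k\zeta_lw_k^\top\mathcal F(G)w_l .$$
Each quadratic form in the second sum has mean zero and variance at most $8n$.

Changing the sign of any $w_k$ leaves $G$ unchanged, so distinct unordered pairs in the third sum are orthogonal. Lemma B.1(i), applied conditionally on all columns other than $w_l$, gives $E\{w_k^\top\mathcal F(G)w_l\}^2\le Cn$. Consequently,
$$E\Big|m^\top P^\circ m-\sum_k\zeta_k^2D_k\Big|\le C\mu^2/\sqrt n . \tag{B.2}$$

Take $q=\lfloor\omega n/8\rfloor$ and $h=n-5q-1$, so that $h-q\ge(1-\omega)n$. The first $h$ columns contribute a positive semidefinite matrix of rank at most $h$ to $G_{-k}$. Hence $\Delta\le2\|T\|$, where $T=\sum_{l>h,\,l\ne k}\lambda_l(w_lw_l^\top-I)$.

Both $\sum_{l>h}\lambda_l^2$ and $q\lambda_{h+1}^2$ are at most $n\kappa^2$. Lemma A.1 therefore gives $\Delta\le Cn\kappa$ with probability at least $1-2e^{-n}$. By Lemma B.1(ii),
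$$\Pr\{D_k\ge cn\min(1,\lambda_k/\kappa)\}\ge1-C/n .$$
Since $D_k\ge0$, this and (B.2) give $E(c\nu-m^\top P^\circ m)_+\le C\mu^2/\sqrt n$.

If $K\le n$, add $n$ independent irrelevant instruments of variance $s$, and call the new Gram matrix $G^s$. The vector $m$ lies in the range of $G$, whose positive eigenvalues are simple. Hence, as $s\downarrow0$,
$$m^\top\mathcal F(G^s)m\to\sum_{j\le r_n}f_j(u_j^\top m)^2\le m^\top P^\circ m,$$
where the inequality uses $\operatorname{tr}P\le2n$. The corresponding value of $\nu$ also converges. Apply the previous case and Fatou's lemma. ∎

## C Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Condition on $Z$. By de Jong (1987, Theorem 5.2), a standardized quadratic form with zero diagonal, in independent centered variables with unit variances and bounded fourth moments, is asymptotically normal if the ratio of the operator norm to the Frobenius norm tends to zero. Here $\|\dot P\|/\|\dot P\|_F\to0$, and the error variances are bounded above and below.

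The quantity $2\sum_{i\ne j}P_{ij}^2\varepsilon_i^2\varepsilon_j^2$ is unbiased for the variance of the numerator. Its own variance is at most $C\|\dot P\|^2\|\dot P\|_F^2$, so it is ratio consistent. This proves the first claim.

For SLM, put $\rho=\operatorname{Cov}(\varepsilon_i,v_i)/\operatorname{Var}(\varepsilon_i)$ and $X^*=X-\rho e$. Given $Z$, the vectors $e$ and $X^*$ are independent. So $e^\top\dot PX^*/|\dot PX^*|$ is exactly $N(0,\operatorname{Var}\varepsilon_i)$.

Now $\tilde X=X^*-(e^\top X^*/e^\top e)e$, and the coefficient is $O_P(n^{-1/2})$. Replacing $X^*$ by $\tilde X$ therefore changes $e^\top\dot PX^*$ and $|\dot PX^*|$ by $O_P(1)$. By Anderson's inequality, $|\dot PX^*|$ is stochastically at least its value when $\Pi=0$, which diverges. This proves the second claim. The last claim follows from (A.2). ∎

*Proof of Theorem 3.2.* All stochastic orders below come from moment bounds that depend only on $\omega$ and $M$. Since $\mu^2\le Mn$, Proposition B.1 gives $m^\top\dot Pm\ge c\nu-O_P(\mu)$.

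Linear forms such as $m^\top\dot P\varepsilon$ are $O_P(\mu)$. Bilinear forms such as $v^\top\dot P\varepsilon$ are $O_P(\sqrt{r_n})$. We also use a dichotomy: if $K\ge n/2$ then $\mu\le C\sqrt{r_n}$, and if $K<n/2$ then $\nu=\mu^2$.

For (ii), we have $X^\top\dot PX\ge c\nu-O_P(\mu+\sqrt{r_n})$ and $X^\top\dot P\varepsilon=O_P(\mu+\sqrt{r_n})$. By the dichotomy, $\nu\ge C\sqrt{r_n}$ with large $C$ makes the first quantity at least $c\nu/2$ with the required probability.

For (i), divide $e$ by $\max(1,|\beta-\beta_0|)$. Then $e=\delta m+u$, where $|\delta|=\min(1,|\beta-\beta_0|)$ and $u$ has bounded fourth moments. Thus
$$e^\top\dot Pe\ge c\delta^2\nu-O_P(|\delta|\mu+\sqrt{r_n}).$$
By (A.2) and Cauchy–Schwarz,
$$E\sum_{i\ne j}P_{ij}^2e_i^2e_j^2\le C\sum_iE\{(P^2)_{ii}(1+m_i^2)^2\}\le Cr_n .$$
The dichotomy now gives (i).

On $\mathcal P$ we have $\nu\ge\mu^2\min(1,\ell/\kappa)$, so $\sqrt{r_n}/\nu\le R\{(1-\omega)n\}/\mu_0^2$. Together with the dichotomy, this gives the final claim. ∎

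## D Proof of Theorem 3.3

### D.1 A rotation argument

Suppose that, given a variable $\Xi$, the vector $U$ has a positive $C^1$ density $h_\Xi$ relative to $N(0,I_n)$. Put $g=\nabla\log h_\Xi(U)$, and suppose $E|g|^2<\infty$. Let $V\sim N(0,I_n)$ be independent of $(\Xi,U)$, and define
$$U_\theta=U\cos\theta-V\sin\theta,\qquad V_\theta=U\sin\theta+V\cos\theta .$$
Relative to $N(0,I_{2n})$, the conditional density of this pair is $h_\Xi(x\cos\theta+y\sin\theta)$. Differentiate in $\theta$ and apply Fubini's theorem. For any test $\psi$, the function $p(\theta)=E\psi(\Xi,U_\theta,V_\theta)$ is then absolutely continuous, with
$$p'(\theta)=E(\psi\,g^\top V),\qquad |p(\theta)-p(0)|\le|\theta|\,(E|g|^2)^{1/2}. \tag{D.1}$$

We apply this to $U=(Z\Pi_0+\xi)/\sigma$, where $\xi\sim N(0,I_n)$ is independent, under three priors on $(\Sigma,\Pi_0)$. Let $a>0$ and $\varrho^2=a/(1+a)$.

**Prior 1.** Take $\Sigma=\ell I$ and a fixed $\Pi_0$ with $\ell|\Pi_0|^2=a$. With $\sigma=1$ and $\Xi=Z$, we have $g=Z\Pi_0$ and $E|g|^2=na$.

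**Prior 2.** Take $\Sigma=\ell I$, $\Pi_0\sim N\{0,aI/(K\ell)\}$, $\sigma^2=1+a$ and $\Xi=Z$. Given $Z$, the vector $U$ is centered normal with covariance
$$\Gamma=I+\varrho^2\{G/(K\ell)-I\}\succeq I/(1+a).$$
So $g=(I-\Gamma^{-1})U$, and Lemma A.1 gives
$$E|g|^2=E\operatorname{tr}\{(\Gamma-I)^2\Gamma^{-1}\}\le a^2n(n+1)/K. \tag{D.2}$$

**Prior 3.** Let $n+4\le N<K$, and put $s_j=\bar\lambda_{jN+1}$ for $1\le j\le\lfloor(K-1)/N\rfloor$. Give $\Sigma$ each eigenvalue $s_j$ with multiplicity $N$, and let the remaining eigenvalues equal $\ell$. At least one remains, and the constraints $\ell\le\lambda_k\le\bar\lambda_k$ hold. Draw the eigenvectors from Haar measure. Let $\Pi_0$ lie along the last eigenvector, with $\Pi_0^\top\Sigma\Pi_0=a$, and put $\sigma^2=1+a$.

Writing $w=w_K$, we have $U=\varrho w+\sqrt{1-\varrho^2}\,\xi$. Take
$$\Xi=G_0+\ell ww^\top,\qquad G_0=\sum_js_jW_j,$$
where the $W_j$ are the independent $n\times n$ standard Wishart matrices, with $N$ degrees of freedom, formed by the blocks.

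The full Gram matrix is $\Xi$ plus an independent matrix. By Haar invariance, the law of $Z$ given its Gram matrix and $(U,V)$ depends only on the Gram matrix. Hence any test that uses $Z$ can be reproduced, for all $\theta$, by a randomized test that uses $\Xi$.

Finally, the index sets $(jN,(j+1)N]$ cover $(N,K]$, so
$$\tau_*:=N\sum_js_j^2\ge\tau(N).$$

### D.2 The information under Prior 3

The next lemma is a maximal-correlation form of the accelerated decay of Fisher information in Fathi et al. (2016, proof of Theorem 1).

**Lemma D.1.** *Let the density of $w$ be a log-concave function times $\exp(-c_0|w|^2/2)$, where $0<c_0\le1$. Let $U=\varrho w+\sqrt{1-\varrho^2}\,\xi$, with $\xi$ an independent standard normal vector. For every centered, square integrable vector function $s(w)$,*
$$E|E(s\mid U)|^2\le(\varrho^2/c_0)\,E|s|^2 .$$

*Proof.* For bounded $k$, put $H(w)=E\{k(U)\mid w\}$. Then
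$$\nabla H=\varrho(1-\varrho^2)^{-1/2}E\{k(U)\xi\mid w\},$$
so Bessel's inequality gives $|\nabla H|^2\le\varrho^2(1-\varrho^2)^{-1}\operatorname{Var}\{k(U)\mid w\}$.

The Brascamp–Lieb (1976) inequality states that $\operatorname{Var}H\le c_0^{-1}E|\nabla H|^2$. Since $E\operatorname{Var}\{k(U)\mid w\}=\operatorname{Var}k(U)-\operatorname{Var}H$, we obtain
$$\operatorname{Var}H\le\frac{\varrho^2}{c_0(1-\varrho^2)+\varrho^2}\operatorname{Var}k(U)\le\frac{\varrho^2}{c_0}\operatorname{Var}k(U).$$
On centered functions, conditioning on $U$ is the adjoint of conditioning on $w$, so it has the same norm. Apply this to each coordinate of $s$. ∎

**Proposition D.1.** *Under Prior 3, suppose $c_0:=1-\ell/s_1>0$. Then*
$$E|g|^2\le\frac{\varrho^4\ell^2}{c_0}\cdot\frac{n(n+1)}{\tau_*}\cdot\frac N{N-n-3}.$$

*Proof.* *Step 1: the score of $G_0$.* Equip the symmetric matrices with the Frobenius inner product. Since $N\ge n+4$, the density of $s_jW_j$ is log-concave and $C^1$, with bounded gradient. Its score is
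$$S_j=\{(N-n-1)W_j^{-1}-I\}/(2s_j).$$
The inverse Wishart moments (von Rosen, 1988) are
$$EW_j^{-1}=\frac I{N-n-1},\qquad E\operatorname{tr}W_j^{-2}=\frac{n(N-1)}{(N-n)(N-n-1)(N-n-3)}.$$
They give $ES_j=0$ and $4E\|S_j\|_F^2\le n(n+1)/\{s_j^2(N-n-3)\}$.

Let $p_0$ be the density of $G_0$, and put $S_0=\nabla\log p_0(G_0)$. Differentiating the convolution gives $S_0=E(S_j\mid G_0)$ for every $j$. As in Stam (1959), average these identities with weights proportional to $s_j^2$. This gives
$$4E\|S_0\|_F^2\le\frac{n(n+1)}{\tau_*}\cdot\frac N{N-n-3}. \tag{D.3}$$
The case $j=1$ also gives $\nabla\log p_0\succeq-I/(2s_1)$.

*Step 2: the posterior of $w$.* Convolution preserves log-concavity (Prékopa, 1973). Therefore
$$\Psi(A)=\log p_0(A)+\operatorname{tr}(A)/(2s_1)$$
is concave on the positive definite cone. By Step 1, it is also nondecreasing in the Loewner order. The map $w\mapsto\Xi-\ell ww^\top$ is concave in that order. Hence $w\mapsto\Psi(\Xi-\ell ww^\top)$ is concave on the ellipsoid where it is finite.

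The conditional density of $w$ given $\Xi$ is proportional to
$$p_0(\Xi-\ell ww^\top)\,e^{-|w|^2/2}\ \propto\ \exp\{\Psi(\Xi-\ell ww^\top)-c_0|w|^2/2\}.$$
It is even, and it satisfies the hypothesis of Lemma D.1.

*Step 3: conclusion.* The score of this conditional law relative to $N(0,I)$ is $s=-2\ell S_0w$. For fixed $\Xi$ it is odd in $w$, and hence centered.

Let $q_\Xi$ be the conditional density of $w$ relative to $N(0,I)$. Then $h_\Xi(x)=Eq_\Xi(\varrho x+\sqrt{1-\varrho^2}\,\xi)$, and differentiation gives
$$g=\varrho\,E(s\mid U,\Xi). \tag{D.4}$$
Lemma D.1, applied given $\Xi$, yields $E|g|^2\le(\varrho^4/c_0)E|s|^2$. Since $w$ and $G_0$ are independent, $E|s|^2=4\ell^2E\|S_0\|_F^2$. Now use (D.3). ∎

### D.3 Completion of the proof

Take $a=4\mu_0^2/n\le4$, and set
$$X=\sigma U_\theta,\qquad Y=\beta_0X+\sigma V_\theta,\qquad 0\le\theta\le\pi/4 .$$
This is model (2.1) with
$$\beta=\beta_0+\tan\theta,\quad \Pi=\Pi_0\cos\theta,\quad \varepsilon=\sigma V/\cos\theta,\quad v=\xi\cos\theta-\sigma V\sin\theta .$$
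The error variances lie in $[1,10]$. The model belongs to $\mathcal P$ whenever $\Pi_0^\top\Sigma\Pi_0\in[a/2,3a/2]$. This always holds under Priors 1 and 3. Under Prior 2 it holds with probability at least $1-8/K$, and we condition that prior on this event.

Compare $\theta=0$ with $\theta=\arctan\delta\le\delta$, and take $N=\lfloor(1+\omega)n\rfloor$. Then $(N-n-3)/N\ge\omega/4$. By (D.1), (D.2) and Proposition D.1, the total variation distances under the three priors are at most
$$2\delta\mu_0,\qquad \frac{6\delta\mu_0^2}{\sqrt K}+\frac{16}K,\qquad \frac{16\,\delta\mu_0^2\ell}{\sqrt{\omega\tau(N)}} .$$
The third bound applies when $s_1\ge2\ell$.

If $\delta\le2c/\mu_0$, use Prior 1. Otherwise $\delta\le2cR(N)/\mu_0^2$, and there are three cases.

1. If $\sqrt{\tau(N)}>2\ell\sqrt K$, then $s_1>2\ell$, because $\tau(N)\le Ks_1^2$. Use Prior 3.
2. If $\sqrt{\tau(N)}\le2\ell\sqrt K$ and $K\ge32/\eta$, then $R(N)\le3\sqrt K$. Use Prior 2.
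3. In the remaining case, $\delta^2\mu_0^2\le\delta\mu_0^2\le6c\sqrt{32/\eta}$. Use Prior 1.

In every case the distance is at most $\eta$ when $c=c(\omega,\eta)$ is small. ∎

## E Proof of Theorem 3.4

Assumption 3.3 gives $n\bar\lambda_n^2=o\{\tau(n)\}$, by comparing $\tau(n/2)$ with $\tau(n)$. We can therefore choose $\omega_n\to0$ and integers $N$ with $N/n\to\infty$ such that $\tau(\omega_nn)/\tau(N)\to1$. Write
$$\sigma_\varepsilon^2=\Omega_{11},\qquad \rho=\Omega_{12}/\Omega_{11},\qquad \sigma_\perp^2=\det\Omega/\Omega_{11}.$$

*Part (i).* Put $\kappa_n^2=\tau(\omega_nn)/n$, so that $\ell=o(\kappa_n)$. Apply Lemma B.1(iii) with $A=G_{-k}$, $w=w_k$ and $t_n=\ell\le\lambda_k$, letting $H$ collect the first $\lfloor\omega_nn\rfloor$ columns. By Kolmogorov's inequality and Lemma A.1, the conditions on $w$ and $T$ hold with relative error $O(n^{-1/4})$ and with probability $1-O(n^{-1/2})$, uniformly in $k$.

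Thus $D_k\ge\{1-o(1)\}n\ell/\kappa_n$ with that probability. Since $D_k\ge0$, Markov's inequality, (B.2) and (A.2) give
$$m^\top\dot Pm\ge\{1-o_P(1)\}B_n\sqrt n . \tag{E.1}$$

Let $\delta=\beta-\beta_0\to0$ and $u=\varepsilon+\delta v$, so that $e=\delta m+u$. Put $\rho_n=\operatorname{Cov}(u_i,v_i)/\operatorname{Var}(u_i)$ and $X^*=X-\rho_ne$. Given $Z$, the vector $X^*$ is independent of $u$ and has mean $(1-\rho_n\delta)m$.

Since $|m|^2=o_P(n)$ and $\|\dot P\|_F^2/n\to1$ in probability,
$$e^\top X^*/e^\top e=o_P(1),\qquad |\dot PX^*|=\{\sigma_\perp+o_P(1)\}\sqrt n,\qquad |\dot P\tilde X|=\{\sigma_\perp+o_P(1)\}\sqrt n .$$
Also $e^\top\dot Pe=\delta^2m^\top\dot Pm+O_P(\sqrt n)$. Hence
$$\mathrm{SLM}=\frac{u^\top\dot PX^*}{\sigma_\varepsilon|\dot PX^*|}+\{1+o_P(1)\}\frac{\delta\,m^\top\dot Pm}{\sigma_\varepsilon\sigma_\perp\sqrt n}+o_P(1).$$
The first term converges to $N(0,1)$. Since $\sigma_\varepsilon\sigma_\perp=\sqrt{\det\Omega}$, (E.1) proves the claim.

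*Part (ii).* Take $a=\mu_0^2/(n\sigma_\perp^2)\to0$ and $I_n^*=\varrho^4\ell^2n^2/\tau(n)$. We first show that one of Priors 2 and 3 satisfies
$$E\big(|g|/\sqrt{I_n^*}-1\big)_+\to0 . \tag{E.2}$$
By passing to subsequences, we may assume that either $\ell/s_1\to1$ or $c_0=1-\ell/s_1$ is bounded away from zero. We use Prior 2 in the first case and Prior 3 in the second.

In the first case, $K\ell^2\ge\{1-o(1)\}\tau(n)$. In both cases, (D.2) and Proposition D.1 give $E|g|^2=O(I_n^*)$. It therefore suffices to prove $|g|\le\{1+o_P(1)\}\sqrt{I_n^*}$. We use the following fact: for a symmetric $A$ and an independent standard normal vector $\xi$,
$$|A\xi|=\|A\|_F+O_P(\|A\|).$$

Under Prior 2, $g$ has the law of $\Gamma^{-1/2}(\Gamma-I)\xi$. Lemma A.1 gives
$$\|\Gamma-I\|=O_P(\varrho^2\sqrt{n/K}),\qquad \|\Gamma-I\|_F=\{1+o_P(1)\}\varrho^2n/\sqrt K .$$
The required bound follows.

Under Prior 3, put $t=N\sum_js_j$ and $A=\ell(\Xi-tI)/\tau_*$. Since $\ell^2\le s_1^2\le\tau_*/N$, Lemma A.1 gives
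$$\|A\|=O_P(\ell\sqrt{n/\tau_*})=o_P(1),\qquad \|A\|_F\le\{1+o_P(1)\}\ell n/\sqrt{\tau_*}. \tag{E.3}$$
The identity $S_0=E(S_1\mid G_0)$ gives $E\operatorname{tr}\{S_0(G_0-tI)\}=-n(n+1)/2$. Combining this with (D.3) and Lemma A.1,
$$E\Big\|2S_0+\frac{G_0-tI}{\tau_*}\Big\|_F^2=4E\|S_0\|_F^2-\frac{n(n+1)}{\tau_*}=o(n^2/\tau_*).$$
Consequently,
$$E|s-Aw|^2\le o(\ell^2n^2/\tau_*)+2\ell^4E|w|^6/\tau_*^2=o(\ell^2n^2/\tau_*).$$

Tweedie's formula reads $\varrho E(w\mid U,\Xi)=\varrho^2U+(1-\varrho^2)g$. Substituting it in (D.4) gives
$$g=\varrho^2AU+(1-\varrho^2)Ag+\varrho\,E(s-Aw\mid U,\Xi).$$
The function $s-Aw$ is odd in $w$ for fixed $\Xi$. By Lemma D.1, the last term is therefore $o_P(\sqrt{I_n^*})$.

By (E.3) and $\varrho\to0$,
$$|AU|\le\varrho\|A\||w|+|A\xi|\le\{1+o_P(1)\}\ell n/\sqrt{\tau_*}.$$
Since $\|A\|=o_P(1)$ and $\tau_*\ge\{1-o(1)\}\tau(n)$, this proves (E.2).

Now let $\mathcal U=\Phi'\circ\Phi^{-1}$, a concave function bounded by one. Given $(\Xi,U)$, the variable $g^\top V$ is $N(0,|g|^2)$. The Neyman–Pearson lemma gives
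$$E(\psi\,g^\top V\mid\Xi,U)\le|g|\,\mathcal U\{E(\psi\mid\Xi,U)\}.$$
By (D.1), (E.2) and Jensen's inequality, uniformly in $\theta$ and $\psi$,
$$p'(\theta)\le\sqrt{I_n^*}\,[\,\mathcal U\{p(\theta)\}+o(1)].$$
On any compact range of $p$ inside $(0,1)$, this means $(\Phi^{-1}\circ p)'\le\{1+o(1)\}\sqrt{I_n^*}$. Hence, if $\limsup p(0)\le\alpha$ and $\theta_n\sqrt{I_n^*}\to b'$, then
$$\limsup p(\theta_n)\le\Phi(b'-z_\alpha).$$

Finally, set
$$e=\sigma_\varepsilon V_\theta,\qquad X=\rho e+\sigma_\perp\sigma U_\theta,\qquad Y=e+\beta_0X,$$
and take $\theta_n=b\sigma_\perp/(\sigma_\varepsilon B_n)$. The value $\theta=0$ gives regular null models. The value $\theta=\theta_n$ gives regular models with $B_n(\beta-\beta_0)\to b$. Under Prior 2, this requires conditioning on $|\ell|\Pi_0|^2/a-1|\le K^{-1/4}$, which changes probabilities by $o(1)$.

Here $b'=b/(\sigma_\varepsilon\sigma_\perp)$. The level condition gives $\limsup p(0)\le\alpha$. For each $n$, some model in the alternative mixture has power at most the mixture average. This proves (ii). ∎

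## F Proof of Theorem 3.5

Put $t=\operatorname{tr}\Sigma$, $\mathcal E=G/t-I$ and $\Lambda=n\sqrt{\operatorname{tr}\Sigma^2}/t$. Since $\operatorname{tr}\Sigma^2\le\lambda_1t$, Lemma A.1 shows that, for small $c_1$, we have $\|\mathcal E\|\le1/8$ with probability tending to one. It also gives $\|\mathcal E\|_F/\Lambda\to1$ and $\|\mathcal E\|=o_P(\Lambda)$.

Up to a positive factor and a multiple of the identity, the ridge weight equals
$$Q=\mathcal E(I+s\mathcal E)^{-1},\qquad s=t/(t+\gamma)\in[0,1).$$
We have $\|Q-\mathcal E\|_F\le\|\mathcal E\|_F/7$, and the diagonal of $\mathcal E$ has expected squared norm $2\Lambda^2/n$. So, uniformly in $s$ and with probability tending to one,
$$\|\dot Q\|_F\ge\Lambda/2,\qquad \|\dot Q\|=o_P(\Lambda).$$

Write $m=\zeta w$, where $\zeta^2=\mu^2/n$ and $w$ is the standardized column in the direction of $\Pi$. The matrix $\mathcal E_0=\mathcal E-\lambda ww^\top/t$ is independent of $w$. It satisfies $\|\mathcal E_0\|_F=O_P(\Lambda)$, and $\|\mathcal E_0\|\le1/4$ with probability tending to one.

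Define $Q_0$ as $Q$, with $\mathcal E_0$ in place of $\mathcal E$. The resolvent identity gives $\|\dot Q-\dot Q_0\|\le4\lambda|w|^2/t$.

Expand $Q_0=\sum_{j\ge1}(-s)^{j-1}\mathcal E_0^j$. Given $\mathcal E_0$, the off-diagonal part of $\mathcal E_0^j$ contributes at most $\sqrt2\,\|\mathcal E_0^j\|_F\le\sqrt2\cdot4^{1-j}\|\mathcal E_0\|_F$ in $L^1$ to each of $|w^\top\dot Q_0w|$ and $|\dot Q_0w|$. Both suprema over $s$ are therefore $O_P(\Lambda)$. Consequently, uniformly in $s$,
$$\frac{|m^\top\dot Qm|}{\|\dot Q\|_F}+\frac{|\dot Qm|^2}{\|\dot Q\|_F^2}=O_P\Big(\frac{\mu^2}n+\frac{\mu^2\lambda}{\sqrt{\operatorname{tr}\Sigma^2}}\Big)=o_P(1).$$

Write $e=\delta m+u$, with $\delta=\beta-\beta_0$ and $u=\varepsilon+\delta v$. Since $Q$ depends only on $Z$, the last display gives
$$e^\top\dot Qe=u^\top\dot Qu+o_P(\|\dot Q\|_F).$$
Moreover, $\max_im_i^2=O_P(\mu^2\log n/n)=o_P(1)$. Taking expectations given $Z$ then shows that
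$$\sum_{i\ne j}Q_{ij}^2(e_ie_j-u_iu_j)^2=o_P(\|\dot Q\|_F^2).$$
Thus replacing $e$ by $u$ changes the statistic (2.2) by $o_P(1)$. The statistic computed from $u$ converges to $N(0,1)$ by the first part of the proof of Theorem 3.1, which uses only $\|\dot Q\|/\|\dot Q\|_F\to0$. ∎
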